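\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,sectsty}
\allsectionsfont{\sffamily}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathsf{E}}
\newcommand{\defeq}{\triangleq}
\newcommand{\AP}{\mathsf{AP}}
\newcommand{\AX}{\mathsf{AE}}
\newcommand{\paraheader}[1]{\smallskip\noindent{\sffamily\bfseries #1}}

\title{\sffamily\bfseries The Variance Clock:\\ Auction-Managed Concentrated Liquidity and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The auction-managed automated market maker (am-AMM) returns arbitrage profits to the liquidity providers of a constant product pool as rent. With concentrated liquidity, the rent owed to a position depends on the price, which the contract learns from the manager who pays the rent. We determine what can be achieved in a model with geometric Brownian prices, equally spaced blocks, no short positions, and no price information other than the manager's. We propose an auction in which managers bid the speed of a \emph{variance clock}. Given the bids, no trading strategy lets the manager underpay a position, and a bid equal to the true variance refunds the expected arbitrage losses of all positions at once. Conversely, consider any contract, however history-dependent, under which small misreports cannot lower the provider's expected value. After total variance $T$, its expected depth per unit of expected value is at most $\kappa(T)$ times that of a constant product pool, for an explicit function $\kappa$ that decreases to one. The clock attains this bound at every horizon. Among such contracts that refund expected losses exactly, the constant product am-AMM is the only one that sustains constant product depth forever.
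\end{abstract}

\section{Introduction}

A liquidity provider (LP) on an automated market maker (AMM) would like its capital to sit near the market price, and would like to be repaid what arbitrageurs take from it. Each wish has a known answer. Concentrated liquidity \citep{v3} lets every LP choose where to quote. The am-AMM of \citet{amamm} auctions the management of a constant product pool, and the resulting rent offsets the pool's loss-versus-rebalancing (LVR). Its authors leave open how to combine the two. The obstacle is the division of the rent. When LPs hold different curves, their losses depend on the price in different ways. The contract sees only the pool price, and the manager, who trades without fees, can move that price to wherever the rent is cheapest or flows to its own positions.

This paper gives a mechanism that overcomes the obstacle, together with a matching bound on all contracts that protect LPs from such manipulation. Throughout, the price is a geometric Brownian motion, blocks are equally spaced, holdings are nonnegative and square integrable, and the manager is the contract's only source of prices. We call a contract \emph{manipulation-proof} if small misreports cannot lower the LP's expected value, and \emph{LVR-free} if the LP's value is a martingale. We show first that no rule for paying nonnegative rent to a fixed price range has both properties (Corollary~\ref{cor:range}).

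Our mechanism pays rent by changing the curves themselves. Each position is a portfolio of covered calls, all positions age on a common clock, and managers bid for how fast the clock runs. Given the bids, moving the price cannot reduce what a position receives. A bid equal to the true variance makes every position LVR-free (Theorem~\ref{th:clock}). In a one-block version of the reduced-form model of \citet{amamm}, the pool also attracts more liquidity than any fixed-fee pool of the same shape (Proposition~\ref{pr:eq}).

Our main result is that the clock is as capital efficient as a manipulation-proof contract can be. Measure efficiency as expected depth per unit of expected value, relative to a constant product pool. Once the log price has accumulated variance $T$ since the deposit, efficiency is at most
\begin{equation}\label{eq:kappa}
  \kappa(T) \defeq \frac{2\,\varphi(\sqrt T/2)}{\sqrt T\,\Phi(-\sqrt T/2)},
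\end{equation}
where $\varphi$ and $\Phi$ are the standard normal density and distribution function (Theorem~\ref{th:frontier}). The contract may use moving averages, recentering rules, forfeited bonds, or any other function of its history. An LVR-free clock position attains the bound. The function $\kappa$ behaves like $\sqrt{8/(\pi T)}$ for small $T$ and decreases to one, so the gain from concentration must be temporary. At the infinite horizon, the original am-AMM is the unique optimal contract that is both manipulation-proof and LVR-free (Theorem~\ref{th:unique}). For LVR-free contracts, a nearly identical bound on time-averaged depth holds even if misreporting carries an arbitrarily large quadratic cost (Theorem~\ref{th:cost}).

The design has costs. Concentrated positions expire, and their curves are more expensive to compute than ranges. Our bounds also concern exact protection, and do not exclude designs that accept a small amount of manipulation.

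\paraheader{Related literature.}
LVR was introduced by \citet{lvr}. Selling the right to arbitrage in advance is due to \citet{mcamm}. We take the Harberger lease, the manager's rights, and the equilibrium argument from \citet{amamm}.

The curves we use come from \citet{rmm}, who identify AMMs with concave payoffs and construct the Black--Scholes covered call curve. They note that updating this curve toward expiry needs fresh capital, and conjecture that fees might supply it. The RMM-01 protocol uses fees in this way \citep{rmm01}. In our design a manager supplies the capital, and an auction sets the speed of the update. The equality of LVR and option time decay is also known. \citet{singh} derive it with installment options. \citet{bf} show that a state-dependent fee stream makes the LP's value a martingale exactly when it equals LVR, and propose an auctioned swap that quotes implied volatility. Both papers compute payments from the true price. \citet{uniform} choose prediction market curves whose LVR is proportional to value, and \citet{af} study curves driven by an external oracle. Pools such as Curve v2 recenter on their own price history \citep{curve}. That a moving range invites arbitrage is an old observation \citep{wang}, but we know of no earlier sharp bound on the depth that history-dependent contracts can sustain.

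\citet{myersonian} characterize incentive compatible AMMs for a single trade. Our first-order condition is a dynamic envelope formula of the kind developed by \citet{pst}, and the sharp bound needs a second-order condition as well. Lemma~\ref{lem:step} is a lognormal counterpart of a consequence of the reverse Gaussian isoperimetric inequality of \citet{bl}. Its martingale proof is in the spirit of \citet{bm}.

\section{Auction Design}\label{sec:design}

The pool trades a risky asset against a num\'eraire. The design ensures that, given the bids, the holdings of a position depend on the current pool price and not on the route by which it was reached.

\paraheader{Curves.}
A \emph{curve} is a concave function $C:(0,\infty)\to[0,\infty)$. At pool price $p$ it holds $C'(p)\ge0$ units of the risky asset (we use the right derivative). Its num\'eraire holding, the value of its risky holding, and its depth are
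\[
  y^C(p)\defeq C(p)-pC'(p),\qquad u^C(p)\defeq pC'(p),\qquad \gamma^C(p)\defeq -p^2C''(p).
\]
All three are nonnegative, and the last is defined almost everywhere. By concavity, the holdings at pool price $p$, valued at any price $P$, satisfy
\begin{equation}\label{eq:tangent}
  PC'(p)+y^C(p)\ge C(P),\qquad\text{with equality if } p=P.
\end{equation}
For a standard Brownian motion $W$, write $Q_sg(p)\defeq\E\, g(pe^{W_s-s/2})$. If $C$ is a curve, so is $Q_sC$, the Black--Scholes value of the payoff $C$ with variance $s$ remaining.

\paraheader{Positions.}
The pool keeps a clock $\tau_n=a_1+\dots+a_n$, where $a_n\ge0$ is the winning bid for block $n$. An LP chooses a curve $C$ and an expiry reading $\theta$. In block $n$ its position trades on the curve
\[
  C_n\defeq Q_{\theta-\tau_n}C .
\]
The position is retired, with its holdings set aside for the LP, after the last block in which $\tau_n\le\theta$. The pool trades on the sum of the live curves.

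\paraheader{Rent.}
Before the first trade of block $n$, the contract replaces the holdings of $C_{n-1}$ by those of $C_n$ at the current pool price $p$, drawing on the manager's deposit. One of the two token transfers may be negative, but their total value $C_n(p)-C_{n-1}(p)$ is not. A manager might push the price to a point where this amount is small before the clock advances. It then travels out along $C_{n-1}$ and back along $C_n$, and ends up paying exactly the rent it tried to avoid.

\paraheader{Bidding rules.}
A bid is a clock speed. As in the am-AMM, the highest bidder manages the pool, and bids are locked $K\ge1$ blocks ahead to resist censorship. The manager sets the swap fee up to a cap $f_{\max}>0$ and keeps all fees, and anyone may trade at that fee. The manager's deposit must cover $K$ blocks of transfers at all pool prices, and a new position is admitted only if this remains true. Tokens suffice for positions with bounded holdings, while constant product positions can be covered in pool tokens.

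\paraheader{Entry and exit.}
An LP deposits and withdraws the holdings of its curve at the pool price. Withdrawals are delayed by $K$ blocks, so that an LP cannot leave in response to a price move the manager has paid for. Positions are settled separately, so at a given bid the manager cannot dilute other LPs by becoming one.

\begin{example}\label{ex:cp}
For $C(p)=2L\sqrt p$ we have $Q_sC=e^{-s/8}C$, so $C_n=e^{\tau_n/8}C_0$ and the position never needs to expire. This is the am-AMM, with rent compounding in pool tokens and quoted per unit of liquidity.
\end{example}

\section{Theory}\label{sec:theory}

Blocks are $\Delta t$ apart, the volatility is $\sigma>0$, and $v\defeq\sigma^2\Delta t$. The market price at block $n$ is the martingale $P_n=P_0\exp(W_{nv}-nv/2)$. The initial price $P_0$ is known, since the LP is present when it deposits. We write $\E_n$ for expectation given $P_1,\dots,P_n$.

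We use some standard facts about curves \citep[see, e.g.,][]{rmm,rtw}. Every curve is a portfolio of tokens and covered calls,
\begin{equation}\label{eq:strip}
  C(p)=C(0+)+C'(\infty)\,p+\int\min(p,k)\,\mu(dk),
\end{equation}
where $\mu$ is the measure $-C''$. For $s>0$, the covered call curve $B=B_{s,k}\defeq Q_s\min(\cdot,k)$ has
\begin{equation}\label{eq:bs}
  y^B=k\Phi(d_-),\quad u^B=p\Phi(-d_+),\quad
  \gamma^B=\frac{k\varphi(d_-)}{\sqrt s}=\frac{p\varphi(d_+)}{\sqrt s},\quad
  d_\pm\defeq\frac{\log(p/k)\pm s/2}{\sqrt s}.
\end{equation}
Integrating against $\mu$ shows that the smooth curve $Q_sC$ satisfies
\begin{equation}\label{eq:commute}
  y^{Q_sC}=Q_sy^C,\qquad u^{Q_sC}=Q_su^C,\qquad \gamma^{Q_sC}\ge Q_s\gamma^C,\qquad
  \partial_sQ_sC=-\tfrac12\gamma^{Q_sC}.
\end{equation}
The gap in the inequality comes from the singular part of $\mu$, and vanishes if $C$ is smooth.

\paraheader{Leases.}
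To compare the clock with other designs, we describe a contract by what the LP can withdraw from it, including all rent. In each block the manager reports a price $p_n$, for instance by leaving the pool there.

\begin{assumption}[No oracle]\label{as:lease}
A \emph{lease} consists of an initial capital $V_0>0$ and Borel functions $x_n,y_n\ge0$ of the reports $(p_1,\dots,p_n)$. They give the LP's risky and num\'eraire holdings after block $n\ge1$. Under truthful reports, the value $V_n\defeq P_nx_n+y_n$ is square integrable.
\end{assumption}

When arguments are omitted, reports are truthful, and we write $u_n\defeq P_nx_n$. The restriction to price reports is the usual revelation principle. Take any deterministic contract whose inputs the manager controls, and any strategy mapping price histories to inputs. Their composition is a lease, and misreporting means running the strategy on false prices.

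\paraheader{Manipulation.}
A reporting strategy chooses each $p_n$ as a Borel function of $P_1,\dots,P_n$.

\begin{definition}\label{def:mp}
A lease is \emph{manipulation-proof at block $N$} if, for some $\epsilon>0$, every reporting strategy with $\max_{n\le N}|\log(p_n/P_n)|\le\epsilon$ satisfies
\begin{equation}\label{eq:mp}
  \E\big[P_N\,x_N(p_1,\dots,p_N)+y_N(p_1,\dots,p_N)\big]\ \ge\ \E V_N .
\end{equation}
It is \emph{weakly manipulation-proof at block $N$} if this holds after adding $\E[c\max_{n\le N}\log^2(p_n/P_n)]$ to the left side, for some fixed integrable function $c\ge0$ of $P_1,\dots,P_N$. It is \emph{LVR-free through block $N$} if $V_0,\dots,V_N$ is a martingale.
\end{definition}

Since $\epsilon$ may be arbitrarily small, the lies can be confined to the fee band, where no outside arbitrageur would correct them. The weak version also charges the manager a quadratic cost, as a stylized allowance for the extra leakage from a mispriced pool. Condition \eqref{eq:mp} holds automatically, for \emph{any} contract, if the strategy that defines the lease minimizes the LP's expected value at block $N$. An LVR-free lease is one in which a hedged LP breaks even in every block, which is the zero profit condition under free entry and exit. A capital charge of $r$ per block is handled by multiplying holdings by $(1+r)^{-n}$, which does not affect manipulation-proofness.

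\paraheader{Depth.}
The depth of a lease in block $n$ is the amount of num\'eraire that it takes in per unit rise in the log price,
\[
  D_n\defeq \mathrm{Cov}(y_n,\log P_n\mid P_1,\dots,P_{n-1})/v .
\]
Suppose that the LP trades in block $n$ on a curve $C$ determined by earlier prices. Differentiating the Gaussian density and using \eqref{eq:commute} gives
\begin{equation}\label{eq:depth}
  D_n=p\,\partial_pQ_vy^C(p)\big|_{p=P_{n-1}}=\gamma^{Q_vC}(P_{n-1}),
\end{equation}
the depth of $C$ averaged over the block's price move. A constant product pool has $\E D_n=\E V_n/4$, so we call $4\,\E D_n/\E V_n$ the \emph{capital efficiency} in block $n$.

\subsection{Fixed-Range Model}

As a benchmark, we ask whether some rule can pay rent correctly to ordinary range positions. The answer follows from a conservation law: to refund the LP's value safely, a lease must refund each asset separately.

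\begin{lemma}[Conservation]\label{lem:legs}
If a lease is LVR-free through block $N$ and weakly manipulation-proof at blocks $1,\dots,N$, then $(y_n)_{1\le n\le N}$ and $(u_n)_{1\le n\le N}$ are both martingales.
\end{lemma}

\begin{corollary}[No rent rule for ranges]\label{cor:range}
Let $C$ be a curve such that $y^C$ vanishes below some positive price but not everywhere, for example a Uniswap v3 range. Suppose the LP owns the holdings of $C$ at the reported price, plus all rent paid so far. Suppose each payment consists of nonnegative amounts of the two assets, depending arbitrarily on the reports to date. Then the hypotheses of Lemma~\ref{lem:legs} fail for every $N\ge2$.
\end{corollary}

\subsection{Variance Clock Model}

Consider a clock position opened in block $0$ at the market price, so that $V_0=C_0(P_0)$.

\begin{theorem}[Clock guarantee]\label{th:clock}
Take as given bids $a_n$ that are functions of $P_1,\dots,P_{n-1}$. In every block $n$ in which the position is live:
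\begin{enumerate}
\item Whatever the manager and the other LPs do, its holdings are worth at least $C_n(P_n)$, with equality if the pool price is $P_n$.
\item The expected change in this guaranteed value is
\begin{equation}\label{eq:gain}
  \E_{n-1}C_n(P_n)-C_{n-1}(P_{n-1})=\frac12\int_v^{a_n}\gamma^{Q_sC_n}(P_{n-1})\,ds .
\end{equation}
\end{enumerate}
In particular, if $a_n=v$ for all $n$, every position is manipulation-proof and LVR-free throughout its life. If $a_n\ge v$ for all $n$, its guaranteed value is a submartingale until retirement.
\end{theorem}

Thus one number prices all positions, and any premium of the bid over the true variance is shared according to depth.

\paraheader{Equilibrium.}
To see what managers bid, we apply the reduced form of \citet{amamm} to one block. Fix the previous price $P$ and a nonzero curve $C$ with $C(0+)=C'(\infty)=0$, and let the pool trade on $LC$ for a scale $L>0$. At fee $f$, noise traders bring volume $H(f,L)$. A fixed-fee pool loses $L\,\AP(f)$ to arbitrageurs, while a manager leaks $L\,\AX(f)$ to them. Capital costs $r>0$ per block.

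\begin{assumption}[Reduced form]\label{as:rf}
On $[0,f_{\max}]\times(0,\infty)$, the ratio $H(f,L)/L$ is continuous, nonincreasing in $f$, and strictly decreasing in $L$ from $\infty$ to $0$. The functions $\AP$ and $\AX$ are continuous, with $0\le\AX\le\AP$.
\end{assumption}

At bid $a$, LPs enter the block with capital $L\,Q_aC(P)$. The manager pays rent $L[C(P)-Q_aC(P)]$, and the arbitrage profit before leakage is $L[C(P)-Q_vC(P)]$. Expected profits in the fixed-fee pool and in the clock pool are therefore
\begin{align*}
  \Pi_{\mathsf{ff}}(f,L)&\defeq fH(f,L)-L\,\AP(f)-rL\,C(P),\\
  \Pi_{\mathsf{LP}}(a,L)&\defeq L\big[Q_vC(P)-(1+r)Q_aC(P)\big],\\
  \Pi_{\mathsf{MGR}}(a,L)&\defeq \max_{f\in[0,f_{\max}]}\big\{fH(f,L)-L\,\AX(f)\big\}-L\big[Q_vC(P)-Q_aC(P)\big].
\end{align*}

\begin{proposition}[Clock equilibrium]\label{pr:eq}
Under Assumption~\ref{as:rf}, there is a pair $(a^*,L^*)$ with $L^*>0$ at which $\Pi_{\mathsf{LP}}=\Pi_{\mathsf{MGR}}=0$. Every such pair has $a^*>v$, and $L^*>L$ whenever $\Pi_{\mathsf{ff}}(f,L)\ge0$ for some $f\in[0,f_{\max}]$.
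\end{proposition}

\subsection{Optimality}

A position that is concentrated on the clock must expire. One might hope to avoid this with a contract that follows the price slowly, or that penalizes suspicious reports. Our main theorem rules this out.

\begin{theorem}[Efficiency frontier]\label{th:frontier}
Every lease that is manipulation-proof at block $N$ satisfies
\[
  \E D_N\le\tfrac14\,\kappa(Nv)\,\E V_N ,
\]
with $\kappa$ as in \eqref{eq:kappa}. With bids $a_n=v$, the clock position with $C(p)=\min(p,P_0)$ and $\theta=Nv$ is manipulation-proof and LVR-free, and has capital efficiency exactly $\kappa(Nv)$ in each of the blocks $1,\dots,N$.
\end{theorem}

The upper bound does not assume that the lease is LVR-free. So $\kappa(Nv)$ is the highest efficiency that can be safely sustained for $N$ blocks, dependence on history does not raise it, and refunding LVR does not lower it. As the horizon grows, a single optimal contract remains.

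\begin{theorem}[Uniqueness of the am-AMM]\label{th:unique}
Suppose a lease is manipulation-proof at every block and LVR-free through every block. Then $\limsup_N\E D_N\le V_0/4$. Equality holds if and only if, almost surely and for all $n\ge1$,
\[
  x_n=L_n/\sqrt{P_n},\qquad y_n=L_n\sqrt{P_n},\qquad L_n=e^{nv/8}\,V_0/(2\sqrt{P_0}).
\]
\end{theorem}

These are the holdings of Example~\ref{ex:cp} with $a_n=v$. Finally, a quadratic cost of lying changes the frontier very little.

\begin{theorem}[Costly manipulation]\label{th:cost}
If a lease is LVR-free through block $N$ and weakly manipulation-proof at blocks $1,\dots,N$, then
\[
  \frac1N\sum_{n=1}^N\E D_n\le\tfrac14\,\bar\kappa(Nv)\,V_0,\qquad
  \bar\kappa(T)\defeq-\frac2T\log\big(2\Phi(-\sqrt T)\big).
\]
\end{theorem}

This bound does not depend on the size of the cost. Like $\kappa$, the function $\bar\kappa$ is asymptotic to $\sqrt{8/(\pi T)}$ as $T\to0$ and tends to one as $T\to\infty$. We do not claim that it is attained. At a daily volatility of $5\%$, the two bounds take the following values.
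\begin{center}
\begin{tabular}{lcccc}
\toprule
Horizon in days & 1 & 30 & 400 & 6400\\
Variance $T$ & 0.0025 & 0.075 & 1 & 16\\
\midrule
$\kappa(T)$ & 32.6 & 6.48 & 2.28 & 1.19\\
$\bar\kappa(T)$ & 32.6 & 6.48 & 2.30 & 1.21\\
\bottomrule
\end{tabular}
\end{center}

\section{A Sharp Inequality for Depth}\label{sec:ineq}

This section derives the inequality behind Theorem~\ref{th:frontier}. It compares an arbitrary curve with the covered call that has the same holdings.

\paraheader{Depth of a covered call.}
For $s>0$ and $b\in\mathbb R$, let
\[
  R_s(b)\defeq\int_0^\infty e^{-bt-t^2/(2s)}\,dt=\sqrt s\,\frac{\Phi(-b\sqrt s)}{\varphi(b\sqrt s)} .
\]
This is a smooth convex bijection from $\mathbb R$ to $(0,\infty)$ with negative derivative, and it increases with $s$. For $y,u>0$, define $\Psi_s(y,u)$ as the solution $g>0$ of
\begin{equation}\label{eq:psi}
  R_s^{-1}(y/g)+R_s^{-1}(u/g)=1 .
\end{equation}
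The left side increases strictly in $g$ from $-\infty$ to $\infty$, so there is exactly one solution. By the implicit function theorem it is smooth in $(s,y,u)$. Set $\Psi_s(y,u)\defeq0$ if $yu=0$, and read $yu/(y+u)$ as zero at the origin.

\begin{lemma}\label{lem:psi}
The function $\Psi$ has the following properties.
\begin{enumerate}
\item It is jointly continuous for $s>0$ and $y,u\ge0$. In $(y,u)$ it is nondecreasing, concave, and homogeneous of degree one.
\item If $B$ is a positive multiple of some $B_{s,k}$, then $\gamma^B=\Psi_s(y^B,u^B)$. At any given price, every pair $y,u>0$ arises from such a $B$.
\item $\Psi_s(y,u)$ decreases to $yu/(y+u)$ as $s\to\infty$.
\item $\Psi_s(y,u)\le\kappa(s)(y+u)/4$, with equality if $y=u$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Homogeneity, and monotonicity in $y$, $u$ and $s$, can be read from \eqref{eq:psi}. If $y\to0$ while $u$ stays bounded and $s$ stays away from zero, the left side of \eqref{eq:psi} tends to $\infty$ for each fixed $g$, so $\Psi_s\to0$. With symmetry, this gives continuity at the boundary. Since $R_s^{-1}$ is convex, the set $\{\Psi_s\ge1\}=\{R_s^{-1}(y)+R_s^{-1}(u)\le1\}$ is convex. With homogeneity, this gives concavity.

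(2) By \eqref{eq:bs}, $y^B/\gamma^B=R_s(b)$ and $u^B/\gamma^B=R_s(1-b)$ for $b=-d_-/\sqrt s$. As $k$ varies, $b$ takes every real value.

(3) Let $y,u>0$. Since $bR_s(b)<1$ for all $b$, we have $R_s^{-1}(w)<1/w$. So \eqref{eq:psi} gives $1<g/y+g/u$, that is, $\Psi_s>yu/(y+u)$. Now fix any $g>yu/(y+u)$ and put $b=u/(y+u)$. As $s\to\infty$, we have $R_s(b)\to1/b>y/g$ and $R_s(1-b)\to1/(1-b)>u/g$. The left side of \eqref{eq:psi} therefore eventually exceeds one, and then $\Psi_s<g$.

(4) For $y,u>0$ and $g=\Psi_s(y,u)$ there is a $b$ with $y+u=g\,[R_s(b)+R_s(1-b)]$. By convexity this is at least $2gR_s(1/2)$, with equality if $y=u$. Finally, $\kappa(s)=2/R_s(1/2)$.
\end{proof}

\paraheader{One block earlier.}
The next lemma moves a bound on depth back by one block.

\begin{lemma}\label{lem:step}
For every curve $C$ and every $s>0$, at every price,
\begin{align}
  \gamma^{Q_vC}&\le\Psi_v\big(Q_vy^C,Q_vu^C\big),\label{eq:base}\\
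  Q_v\min\big\{\gamma^C,\Psi_s(y^C,u^C)\big\}&\le\Psi_{s+v}\big(Q_vy^C,Q_vu^C\big).\label{eq:step}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:strip} and Lemma~\ref{lem:psi}(2),
\[
  \gamma^{Q_vC}=\int\Psi_v\big(y^{B_{v,k}},u^{B_{v,k}}\big)\,\mu(dk).
\]
Since $\Psi_v$ is concave and homogeneous, moving the integral inside it can only increase the right side. Since it is nondecreasing, so can adding the tokens in \eqref{eq:strip}. This proves \eqref{eq:base}.

For \eqref{eq:step}, we may assume that $C$ is not affine, since otherwise the left side is zero. Fix $p$ and let $S_t=pe^{W_t-t/2}$. For $t\in[0,v]$, let $y_t$, $u_t$ and $g_t$ be the conditional expectations, given $W$ up to time $t$, of
\[
  y^C(S_v),\qquad u^C(S_v),\qquad \min\big\{\gamma^C,\Psi_s(y^C,u^C)\big\}(S_v).
\]
These variables are bounded by a multiple of $C(S_v)$, so they are integrable, and the three martingales are continuous on $[0,v]$. For $t<v$, let $\gamma_t\defeq\gamma^{Q_{v-t}C}(S_t)$. By \eqref{eq:strip}--\eqref{eq:commute} and It\^o's formula, on $[0,v)$,
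\[
  y_t,u_t>0,\qquad \gamma_t\ge g_t,\qquad dy_t=\gamma_t\,dW_t,\qquad du_t=(u_t-\gamma_t)\,dW_t .
\]
Let $M_t\defeq\Psi_{s+v-t}(y_t,u_t)$. This process is continuous on $[0,v]$, and $g_v\le M_v$. We must show that $g_0\le M_0$.

The Hessian of $\Psi$ in $(y,u)$ is negative semidefinite, and by homogeneity it annihilates $(y,u)$. Its quadratic form is therefore $(\xi,\eta)\mapsto-\chi\,(u\xi-y\eta)^2$ for some $\chi=\chi(s,y,u)\ge0$. Hence the drift of $M$ is
\begin{equation}\label{eq:drift}
  -\partial_s\Psi-\tfrac12\chi\,\big[(y+u)\gamma-yu\big]^2 .
\end{equation}
Apply the same computation to a multiple of a covered call curve with any remaining variance. There $\gamma=\Psi$ by Lemma~\ref{lem:psi}(2), and $\gamma$ has zero drift by the equality case of \eqref{eq:commute}. Every triple $(s,y,u)$ of positive numbers arises in this way, so
\[
  -\partial_s\Psi=\tfrac12\chi\,\big[(y+u)\Psi-yu\big]^2
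\]
identically. Substituting in \eqref{eq:drift}, the drift of $M$ for a general curve is
\[
  \tfrac12\chi\Big\{\big[(y+u)M-yu\big]^2-\big[(y+u)\gamma-yu\big]^2\Big\}.
\]
By Lemma~\ref{lem:psi}(3), $(y+u)M\ge yu$. The drift is thus nonpositive whenever $\gamma_t\ge M_t$.

Suppose that $g_0>M_0$, and let $\rho\le v$ be the first time at which $g_t=M_t$. Before $\rho$ we have $\gamma_t\ge g_t>M_t$, so $M$ stopped at $\rho$ is a nonnegative local supermartingale on $[0,v)$. Fatou's lemma and optional stopping give $\E M_\rho\le M_0<g_0=\E g_\rho$. This contradicts $g_\rho=M_\rho$.
\end{proof}

\paraheader{Discussion.}
The two terms in the minimum in \eqref{eq:step} are two limits on the depth that a contract can promise for a future date. The term $\Psi_s$ is a budget, set by the assets available. The term $\gamma^C$ is an incentive constraint, with $C$ the LP's expected final value as a function of today's price. If the depth promised near the reported price exceeded the curvature of $C$, the manager could report a slightly wrong price and then trade against the liquidity placed there. The clock position of Theorem~\ref{th:frontier} meets both limits with equality.

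\section{Discussion}

\paraheader{Advantages.}
The clock lets LPs with different curves share one pool and one auction. It keeps the accessibility of the am-AMM and needs no oracle. Part~1 of Theorem~\ref{th:clock} holds on every price path, so the protection against underpayment does not depend on the price model. The frontier also says how often a passive LP must return: to keep efficiency $\kappa(T)$, it has to supply a fresh price by the time variance $T$ has accumulated. For an LP who never returns, Theorem~\ref{th:unique} shows that the restriction to constant product curves in \citet{amamm} costs nothing in long-run depth.

\paraheader{Drawbacks.}
Clock curves involve normal distribution functions and do not aggregate as cheaply as ranges. One bid refunds all positions exactly only under our assumption of lognormal returns with known variance. Proposition~\ref{pr:eq} holds the shape of the pool fixed and does not model how LPs choose it. The concerns of \citet{amamm} about sandwich attacks and block builder centralization apply here too.

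The upper bounds assume that the manager can imitate or preempt any trade from which the contract might learn the price. They do not cover a contract that trusts an oracle or outside trades, or one that tolerates some extraction. They also count only the depth absorbed by the LP's holdings, and not any that the manager supplies from its own inventory.

\paraheader{Future work.}
It would be useful to know how much efficiency can be bought by tolerating a given loss to manipulation. We also leave open the frontier under price jumps, random block times, and more than two assets.

\appendix

\section{Proofs}

We begin with the consequences of Definition~\ref{def:mp}. Fix a horizon $N$. For $0\le n\le N$, let $Y_n(p_1,\dots,p_n)$ and $U_n(p_1,\dots,p_n)$ be the expectations of $y_N$ and $u_N$ given that the first $n$ prices are $p_1,\dots,p_n$. They are defined at every point by integrating over the later returns. Let $J_n\defeq Y_n+U_n$, and write $h$ for a history of length $n-1$. The law of $(P_1,\dots,P_n)$ is equivalent to Lebesgue measure, so the two have the same null sets.

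\begin{lemma}[Incentive constraints]\label{lem:ic}
Let $1\le n\le N$.
\begin{enumerate}
\item If the lease is weakly manipulation-proof at block $N$, then for almost every $h$ the function $J_n(h,\cdot)$ has a locally absolutely continuous version $J_n^h$, and $p\,(J_n^h)'(p)=U_n(h,p)$ for almost every $p$.
\item If the lease is manipulation-proof at block $N$, then $J_n^h$ is a curve for almost every $h$. If also $n<N$, then for almost every $(h,p)$,
\begin{equation}\label{eq:soc}
  \gamma^{F}(p)\le\gamma^{J_n^h}(p),\qquad\text{where } F\defeq Q_vJ_{n+1}^{(h,p)}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a rational $\delta$ with $|\delta|\le\epsilon$. Suppose that, after observing the prices $(h,P)$, the manager reports $e^\delta P_m$ in every block $m\ge n$. The reported returns after block $n$ are the true ones, so the LP's conditional expected value at block $N$ is $Y_n(h,e^\delta P)+e^{-\delta}U_n(h,e^\delta P)$. The manager may use this deviation on any Borel set of pairs $(h,P)$ and be truthful elsewhere. Hence, for almost every $(h,P)$,
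\[
  Y_n(h,e^\delta P)+e^{-\delta}U_n(h,e^\delta P)+\delta^2c_n(h,P)\ge J_n(h,P),\qquad c_n\defeq\E_nc .
\]
For almost every $h$, this holds for all such $\delta$ and almost every $P$, and the functions $J_n$, $U_n$, $c_n$ are locally integrable in $P$. Fix such an $h$, drop it and $n$ from the notation, and use the variable $z=\log P$. The inequality becomes
\[
  J(z+\delta)-J(z)-(1-e^{-\delta})\,U(z+\delta)+\delta^2c(z)\ge0 .
\]
Convolve in $z$ with a smooth, compactly supported probability density. The smoothed functions satisfy the same inequality for all $z$ and, by continuity, all $|\delta|\le\epsilon$. The left side vanishes at $\delta=0$, so its first derivative there is zero, which gives $J_z=U$. If $c=0$, its second derivative there is $J_{zz}+U-2U_z=J_z-J_{zz}$, and this must be nonnegative. Letting the smoothing vanish, both relations hold in the sense of distributions. The first is part~1. The second says that $p^2J_{pp}\le0$, so $J_n^h$ is a curve.

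For \eqref{eq:soc}, let the manager report $p=e^{-\delta}P$ in block $n$ and be truthful in all other blocks. Since $n<N$, the LP's conditional expected value is $Q_v[J_{n+1}(h,p,\cdot)](P)$, which equals $F(e^\delta p)$ for almost every $(h,p)$. As before, for almost every $(h,p)$,
\[
  F(e^\delta p)\ge J_n^h(e^\delta p)
\]
for all rational $|\delta|\le\epsilon$, and hence for all $|\delta|\le\epsilon$. Equality holds at $\delta=0$ by the tower property. So $F-J_n^h$ has a local minimum at $p$. The function $F$ is smooth, and the concave function $J_n^h$ has a second-order expansion at almost every $p$. At such a point $F''(p)\ge(J_n^h)''(p)$.
\end{proof}

\begin{proof}[\bfseries\sffamily Proof of Lemma~\ref{lem:legs}]
Fix $1\le n\le N$. Since $\E_nV_N=V_n$, the function $J_n$ is the same, almost everywhere, for the horizons $N$ and $n$. Its absolutely continuous versions therefore have the same derivative. By Lemma~\ref{lem:ic}(1), this means $\E_nu_N=u_n$. Subtracting gives $\E_ny_N=y_n$.
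\end{proof}

\begin{proof}[\bfseries\sffamily Proof of Corollary~\ref{cor:range}]
The event $y^C(P_1)=0$ has positive probability. On this event $y_2\ge y_1+y^C(P_2)$, because rent is nonnegative. The function $y^C$ is nondecreasing and somewhere positive, so $\E_1y_2>y_1$ there. Thus $(y_n)$ is not a martingale.
\end{proof}

\begin{proof}[\bfseries\sffamily Proof of Theorem~\ref{th:clock}]
The position always owns the holdings of $C_n$ at the pool price, and $C_n$ depends only on $C$, $\theta$ and the bids. Part~1 is then \eqref{eq:tangent}. For part~2, we have $C_{n-1}=Q_{a_n}C_n$ and $\E_{n-1}C_n(P_n)=Q_vC_n(P_{n-1})$. Integrating the last identity in \eqref{eq:commute} between $v$ and $a_n$ gives \eqref{eq:gain}. The remaining claims follow from parts~1 and~2, since $0\le C_n(P_n)\le C(P_n)$ and $C$ grows at most linearly.
\end{proof}

\begin{proof}[\bfseries\sffamily Proof of Proposition~\ref{pr:eq}]
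We follow the argument of \citet{amamm}. By \eqref{eq:strip}--\eqref{eq:commute} and dominated convergence, $Q_aC(P)$ decreases continuously and strictly in $a$ from $C(P)$ to zero. So $\Pi_{\mathsf{LP}}=0$ has a unique solution $a^*$, and $a^*>v$. The manager's condition then reads $G(L)=0$, where
\[
  G(L)\defeq\max_{f\in[0,f_{\max}]}\big\{fH(f,L)/L-\AX(f)\big\}-r\,Q_{a^*}C(P).
\]
This function is continuous and tends to $\infty$ as $L\to0$. It is negative for large $L$, since the maximum is at most $f_{\max}H(0,L)/L$. Hence it has a root. If $\Pi_{\mathsf{ff}}(f,L)\ge0$, then for every $0<L'\le L$,
\[
  G(L')\ge\AP(f)-\AX(f)+r\big[C(P)-Q_{a^*}C(P)\big]>0 .
\]
So every root exceeds $L$.
\end{proof}

\begin{proof}[\bfseries\sffamily Proof of Theorem~\ref{th:frontier}]
Let $\hat J_n$ be the curve $J_n^h$ for $h=(P_1,\dots,P_{n-1})$, and evaluate $Y_n$ and $U_n$ at the true prices. By Lemma~\ref{lem:ic}, almost surely,
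\[
  Y_n=y^{\hat J_n}(P_n),\quad U_n=u^{\hat J_n}(P_n),\quad
  Y_{n-1}=Q_vy^{\hat J_n}(P_{n-1}),\quad U_{n-1}=Q_vu^{\hat J_n}(P_{n-1}).
\]
We show by backward induction that, for $n=N-1,\dots,0$,
\begin{equation}\label{eq:induct}
  \E_nD_N\le\min\Big\{\gamma^{Q_v\hat J_{n+1}}(P_n),\ \Psi_{(N-n)v}(Y_n,U_n)\Big\}.
\end{equation}
Since $y_N=Y_N$, equation \eqref{eq:depth} gives $D_N=\gamma^{Q_v\hat J_N}(P_{N-1})$. With \eqref{eq:base}, this is the case $n=N-1$.

Suppose that \eqref{eq:induct} holds for some $n\ge1$. By \eqref{eq:soc},
\[
  \E_nD_N\le\min\Big\{\gamma^{\hat J_n},\ \Psi_{(N-n)v}\big(y^{\hat J_n},u^{\hat J_n}\big)\Big\}(P_n).
\]
The curve $\hat J_n$ is known at block $n-1$, so taking $\E_{n-1}$ applies $Q_v$ to the function on the right. The result is at most $\gamma^{Q_v\hat J_n}(P_{n-1})$ by \eqref{eq:commute}, and at most $\Psi_{(N-n+1)v}(Y_{n-1},U_{n-1})$ by \eqref{eq:step}. This completes the induction. At $n=0$, Lemma~\ref{lem:psi}(4) gives
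\[
  \E D_N\le\Psi_{Nv}(\E y_N,\E u_N)\le\tfrac14\,\kappa(Nv)\,\E V_N .
\]

The stated clock position is manipulation-proof and LVR-free by Theorem~\ref{th:clock}, so $\E V_n=V_0$. By \eqref{eq:depth}, $D_n=\gamma^{C_{n-1}}(P_{n-1})$. The curve $C_{n-1}$ is smooth for $n\le N$, so the equality case of \eqref{eq:commute} gives $\E D_n=\gamma^{C_0}(P_0)$. By \eqref{eq:bs}, the curve $C_0=B_{Nv,P_0}$ has $y^{C_0}(P_0)=u^{C_0}(P_0)$. Parts~2 and~4 of Lemma~\ref{lem:psi} then give $\gamma^{C_0}(P_0)=\kappa(Nv)V_0/4$.
\end{proof}

\begin{proof}[\bfseries\sffamily Proof of Theorem~\ref{th:unique}]
Fix $n\ge1$. For every horizon $N>n$, Lemma~\ref{lem:legs} gives $Y_n=y_n$ and $U_n=u_n$. So \eqref{eq:induct} yields $\E D_N\le\E\,\Psi_{(N-n)v}(y_n,u_n)$. The integrand is at most $\kappa(v)V_n/4$. By Lemma~\ref{lem:psi}(3) and dominated convergence, reading $0/0$ as zero,
\[
  \limsup_{N\to\infty}\E D_N\le\E\Big[\frac{y_nu_n}{V_n}\Big]=\frac{V_0}4-\E\Big[\frac{(y_n-u_n)^2}{4V_n}\Big].
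\]
This proves the inequality. Equality forces $y_n=u_n$ almost surely, for every $n\ge1$. In that case Lemma~\ref{lem:ic} with horizon $n$ gives $2p\,(J_n^h)'=J_n^h$ almost everywhere. So $J_n^h(p)=2L_n\sqrt p$, with $L_n$ determined by $h$. Put $L_0=V_0/(2\sqrt{P_0})$. The martingale property reads
\[
  2L_ne^{-v/8}\sqrt{P_{n-1}}=2L_{n-1}\sqrt{P_{n-1}},
\]
so $L_n=e^{nv/8}L_0$. Conversely, these holdings have $\E D_N=\E V_N/4=V_0/4$ for all $N$.
\end{proof}

\section{Costly Manipulation}

Here we prove Theorem~\ref{th:cost}. A quadratic cost removes the constraint \eqref{eq:soc}, so the proof uses only the first-order condition and the nonnegativity of holdings.

Let $T=Nv$ and $S_t=P_0e^{W_t-t/2}$. For $t\le T$, let $y(t)$ and $u(t)$ be the conditional expectations of $y_N$ and $u_N$ given $W$ up to time $t$. These are nonnegative, square integrable martingales. By Lemma~\ref{lem:legs}, they equal $y_n$ and $u_n$ at $t=nv$ for $n\ge1$. Therefore
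\begin{equation}\label{eq:sum}
  v\sum_{n=1}^N\E D_n=\sum_{n=1}^N\E\big[y_n\,(W_{nv}-W_{(n-1)v})\big]=\E[y_NW_T].
\end{equation}
For $(n-1)v\le t<nv$, let $J$ be the function $J_n^h$ of Lemma~\ref{lem:ic}(1), with horizon $n$ and the realized history $h$. Then
\[
  y(t)+u(t)=Q_{nv-t}J(S_t),\qquad u(t)=Q_{nv-t}[pJ'](S_t).
\]
Since $0\le pJ'\le J$, the function $J$ grows at most linearly, and $p\,\partial_pQ_sJ=Q_s[pJ']$. It\^o's formula gives $d(y+u)=u\,dW$. By martingale representation, there is thus a process $\Gamma$ with
\[
  dy=\Gamma\,dW,\qquad du=(u-\Gamma)\,dW .
\]

We now construct multipliers for the constraints $y,u\ge0$. Let
\[
  \psi(t,z)\defeq\E\min\big\{1,\ e^{2(z+W_{T-t}-(T-t))}\big\},\qquad A\defeq-\tfrac12\log\psi .
\]
For $t<T$ we have $\psi_t+\frac12\psi_{zz}-\psi_z=0$, together with $0\le\psi_z\le2\psi$ and $\psi\le\min\{1,e^{2z}\}$. In terms of $A$, these read
\[
  A_t+\tfrac12A_{zz}-A_z(1+A_z)=0,\qquad -1\le A_z\le0,\qquad A\ge\max\{0,-z\}.
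\]
Let $Z$ solve $dZ=dW-(1+A_z(t,Z))\,dt$ with $Z_0=0$. The drift is bounded, and smooth for $t<T$, so a strong solution exists and extends continuously to $T$. Put $\alpha_t\defeq A(t,Z_t)$ and $\beta_t\defeq\alpha_t+Z_t$. Both are nonnegative, and
\[
  d\alpha=A_z\,dW,\qquad d\beta=(1+A_z)(dW-dt).
\]
The process $X\defeq y\,(W+\alpha)+u\,\beta$ then has drift
\[
  (1+A_z)\big[\Gamma-u+(u-\Gamma)\big]=0 .
\]
Each of $y$, $u$, $W$, $\alpha$, $\beta$ has a square integrable supremum on $[0,T]$, so $X$ is a martingale. Hence
\[
  \E[y_NW_T]\le\E X_T=X_0=A(0,0)\,V_0 .
\]
A Gaussian integral gives $\psi(0,0)=2\Phi(-\sqrt T)$, so $A(0,0)=T\bar\kappa(T)/4$. Dividing \eqref{eq:sum} by $T$ completes the proof. \qed

\end{document}
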